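# Connected Exceptional Families of Elements for Variational Inequalities in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hadjisavvas and Schaible showed that a variational inequality which is solvable on the truncations of its domain by balls, but not on the whole domain, has an exceptional family of elements. We strengthen this conclusion when the truncations are weakly compact and the map has nonempty, w*-compact, convex values. If the map is quasimonotone and upper sign-continuous, or bounded and pseudomonotone in the sense of Brézis, then an unsolvable problem has an unbounded, weakly connected branch of exceptional elements. In the quasimonotone case, if the norm is strictly convex, the exceptional elements form exactly one weakly continuous curve. The Kadec–Klee property gives both conclusions in the norm topology. Conversely, the validity of these conclusions for all such quasimonotone problems in a Banach space forces reflexivity and the respective conditions on the norm.

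**Key Words.** Variational inequalities, exceptional families of elements, connected branches, quasimonotone maps, Kadec–Klee property.

## 1 Introduction

A variational inequality problem (VIP) on an unbounded convex set may have no solution although all its truncations by balls are solvable. Exceptional families of elements (EFE) describe this failure. They were first used for complementarity problems (Refs. 1, 2). Bianchi, Hadjisavvas and Schaible (Ref. 3) extended them to multivalued VIP in normed spaces and showed that the solutions of the truncated problems form an EFE whenever the full problem is unsolvable. They applied this to quasimonotone maps and to regular completely upper semicontinuous maps.

That theorem selects one point for each radius and gives no relation between the selected points. The distinction matters for existence tests. A family can jump over the boundary of a bounded open set, whereas an unbounded connected set that starts inside must cross it. For continuous maps in finite dimensions, connected sets of this kind go back to Eaves (Ref. 4). The continuation arguments behind them do not apply directly to the quasimonotone maps of Ref. 3, which need not be upper semicontinuous even on a segment.

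We obtain a connected branch for both classes of maps treated in Ref. 3, under the hypotheses used there. The branch comes from a single theorem, which assumes weak compactness of the truncations and a condition of KKM type on the map. Some such condition is needed, since solvability of the truncated problems alone does not give connectedness. For quasimonotone maps and strictly convex norms, the branch is a single curve. In Hilbert space, with the center of the balls outside the domain, we determine exactly which curves occur.

Section 2 recalls the earlier results. Section 3 contains the theorems on branches and curves. In Section 4 we apply them to maps with and without generalized monotonicity, derive an existence test on arbitrary bounded open sets in Kadec–Klee spaces, and prove that our conditions on the space are necessary.

## 2 Background

Throughout, $X$ is a real normed space, $K\subseteq X$ is an unbounded closed convex set and $T:K\rightrightarrows X^*$ is a map. A point $x$ of a convex set $D\subseteq K$ *solves VIP on $D$* if

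$$\exists x^*\in T(x)\ \text{ such that }\ \langle x^*,y-x\rangle\ge 0\quad\forall y\in D. \tag{VIP}$$

The set of solutions on $K$ is denoted by $S$. We fix $\hat x\in X$ and put

$$\rho(x)=\|x-\hat x\|,\qquad r_0=\operatorname{dist}(\hat x,K),$$

$$K_r=\{x\in K:\rho(x)\le r\},\qquad K_r^\circ=\{x\in K:\rho(x)<r\}.$$

If $r>r_0$, $x\in K_r$ and $y\in K_r^\circ$, then the segment $(x,y]$ lies in $K_r^\circ$. In particular, $K_r=\operatorname{cl}K_r^\circ$. We write $N_K$ for the normal cone to $K$ and $J$ for the normalized duality map.

**Definition 2.1** (Ref. 3) A family $\{x_r\}_{r>r_0}\subseteq K$ is an EFE if $\|x_r\|\to\infty$ as $r\to\infty$ and each member $x$ satisfies

$$0\in T(x)+\mathbb R_{++}J(x-\hat x)+N_K(x).$$

We call $x\in K$ *exceptional* if $\rho(x)>r_0$ and this inclusion holds. The set of exceptional points is denoted by $E$. For $x\in E$ there are thus $x^*\in T(x)$, $\mu>0$ and $j\in X^*$, with $\|j\|=1$ and $\langle j,x-\hat x\rangle=\rho(x)$, such that

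$$\langle x^*,y-x\rangle\ \ge\ \mu\langle j,x-y\rangle\ \ge\ \mu(\rho(x)-\rho(y))\qquad\forall y\in K. \tag{1}$$

We say that $(x^*,\mu,j)$ is *associated* with $x$. By (1), $x$ solves VIP on $K_{\rho(x)}$. Our starting point is the following form of Theorem 3.1 and Corollary 3.1 of Ref. 3, whose short proof we recall.

**Theorem 2.1** Let $r>r_0$. If $x$ solves VIP on $K_r$ and $x\notin S$, then $x\in E$ and $\rho(x)=r$. Hence an EFE exists if $S=\emptyset$ and VIP is solvable on every $K_r$, $r>r_0$.

*Proof.* Since $K$ meets the interior of $\bar B(\hat x,r)$, the sum rule for normal cones gives $-x^*\in N_K(x)+N_{\bar B(\hat x,r)}(x)$. The second component is nonzero because $x\notin S$. Therefore $\rho(x)=r$, and this component belongs to $\mathbb R_{++}J(x-\hat x)$. ∎

Other alternative theorems for EFE vary the assumptions on $T$. They use the Skrypnik degree in Hilbert space (Ref. 5), a weakening of regular complete continuity (Ref. 6), or a degree for multivalued maps (Refs. 7, 8). Regularized problems with Brézis pseudomonotone maps are studied in Ref. 9.

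The closest results on connectedness come from another line of work. Eaves (Ref. 4) used Browder's parametric fixed point theorem (Ref. 10) to connect the solutions of truncated complementarity problems in $\mathbb R^n$, and Kojima (Ref. 11) gave related existence tests. Connected sets of stationary points and of intersection points in $\mathbb R^n$ are treated in Refs. 12, 13. For compact fields, the continuation principle is due to Leray and Schauder (Ref. 14). We replace the continuity and norm compactness used in these works by a KKM condition on $T$ and the assumption

**(W)** $K_r$ is weakly compact for every $r>r_0$.

This is the compactness assumption of Ref. 3. It holds in reflexive spaces, and it implies that $K_{r_0}$ is nonempty and weakly compact.

The space $X$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$ in norm. We use two standard facts repeatedly.

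- *The Eberlein–Šmulian theorem* (Ref. 15). A weakly compact subset of a normed space is weakly sequentially compact, and every point in the weak closure of one of its subsets is the weak limit of a sequence from that subset.
- *The minimax theorem.* Let $M\subseteq X^*$ be nonempty, convex and w*-compact, let $D\subseteq X$ be convex, and suppose that $\max_{x^*\in M}\langle x^*,d\rangle\ge c$ for all $d\in D$. Then a single $x^*\in M$ satisfies $\langle x^*,d\rangle\ge c$ for all $d\in D$.

## 3 Main Results

Let $X_w$ denote $X$ with the weak topology, and give

$$Z=\{(r,x):r\ge r_0,\ x\in K_r\}$$

the topology of $\mathbb R\times X_w$. Under (W), each set $Z_b=\{(r,x)\in Z:r\le b\}$ is compact, because $\rho$ is weakly lower semicontinuous.

**Definition 3.1** An *exceptional branch* is a set $\Gamma$ such that

(i) $K_{r_0}\subseteq\Gamma\subseteq K_{r_0}\cup E$ and $\rho(\Gamma)=[r_0,\infty)$;

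(ii) the set $\{(\rho(x),x):x\in\Gamma\}$ is closed and connected in $Z$.

An exceptional branch is weakly connected and contains an EFE with $\rho(x_r)=r$. Our hypothesis on $T$ is the following.

**Definition 3.2** The map $T$ is *admissible* if there is a map $G:K\rightrightarrows K$ with these properties.

(G1) $\operatorname{co}F\subseteq\bigcup_{y\in F}G(y)$ for every finite $F\subseteq K$.

(G2) $G(y)\cap\operatorname{co}F$ is closed for every $y\in K$ and every finite $F\subseteq K$.

(G3) Let $r>r_0$ and $x\in K_r$. If $x$ lies in the weak closure of $K_{r+1}\cap\bigcap_{y\in F}G(y)$ for every finite $F\subseteq K_r^\circ$, then $x$ solves VIP on $K_r$.

In Section 4, $G$ will be defined by the Minty inequality for one class of maps and by the Stampacchia inequality for the other.

**Theorem 3.1** Assume (W) and let $T$ be admissible. Then there is a closed connected set $C\subseteq Z$ which contains $\{r_0\}\times K_{r_0}$, projects onto $[r_0,\infty)$, and is such that $x$ solves VIP on $K_r$ whenever $(r,x)\in C$ and $r>r_0$.

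In the last step of the proof, a separating function moves the parameter. Solan and Solan (Ref. 16) use this device to derive Browder's theorem from Brouwer's. We combine it with a map of the type used in Nash's equilibrium proof.

*Proof.* **Step 1.** For finite $F\subseteq K$ set

$$\Sigma_F=\{(r,x)\in Z:\ x\in G(y)\ \text{ for all }y\in F\cap K_r^\circ\},\qquad \Sigma=\bigcap_F\operatorname{cl}\Sigma_F .$$

The sets $\Sigma_F$ decrease as $F$ grows. All of them contain the nonempty convex set $\{r_0\}\times K_{r_0}$.

Let $(r,x)\in\Sigma$ with $r>r_0$. Given a nonempty finite $F\subseteq K_r^\circ$ and a weak neighborhood $U$ of $x$, there is $(r',x')\in\Sigma_F$ with $x'\in U$ and $\max_F\rho<r'<r+1$. Then $x'\in K_{r+1}\cap\bigcap_{y\in F}G(y)$. By (G3), $x$ solves VIP on $K_r$.

Let $C$ be the component of $\Sigma$ containing $\{r_0\}\times K_{r_0}$. It is closed, and its projection on $\mathbb R$ is an interval. It remains to show that this interval is unbounded. Suppose instead that $r<b$ on $C$ for some $b$.

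**Step 2.** The set $C$ is then a component of the compact Hausdorff space $\Sigma\cap Z_b$. Hence it is the intersection of the open and closed subsets of that space which contain it. By compactness, one such subset $A$ misses $\{b\}\times K_b$. Urysohn's lemma gives a continuous $\sigma:Z_b\to[-1,1]$ with

$$\sigma=1\ \text{ on }A,\qquad \sigma=-1\ \text{ on }\big((\Sigma\cap Z_b)\setminus A\big)\cup(\{b\}\times K_b).$$

The zero set of $\sigma$ is compact and misses $\Sigma$. Consequently there is a finite $F\subseteq K$ such that

$$\sigma\ne0\quad\text{on }\Sigma_F\cap Z_b. \tag{2}$$

The compact set $\{\sigma\le0\}$ misses $\{r_0\}\times K_{r_0}$, so $\sigma>0$ on $Z_a$ for some $a\in(r_0,b)$. Enlarging $F$, we may assume that it contains a point $y_0$ with $\rho(y_0)<a$.

**Step 3.** Let $P=\operatorname{co}F$. By (G1) and (G2), $G(y)\cap P$ is nonempty and closed for each $y\in F$. On $[a,b]\times P$ define the continuous maps

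$$w_y(r,x)=\max\{r-\rho(y),0\}\,\operatorname{dist}(x,G(y)\cap P),\qquad y\in F,$$

$$\Phi(r,x)=\frac{x+\sum_{y\in F}w_y(r,x)\,y}{1+\sum_{y\in F}w_y(r,x)},\qquad 
\pi(r,x)=y_0+\frac{r-\rho(y_0)}{\max\{r,\rho(x)\}-\rho(y_0)}\,(x-y_0).$$

Since $\rho$ is convex, $\pi(r,\cdot)$ retracts $P$ onto $P\cap K_r$, and $\Phi(r,\cdot)$ maps $P\cap K_r$ into itself. Let $\theta$ be the nearest point map from $\mathbb R$ onto $[a,b]$. By Brouwer's theorem, the map

$$(r,x)\longmapsto\Big(\theta\big(r+\sigma(r,\pi(r,x))\big),\ \Phi(r,\pi(r,x))\Big)$$

has a fixed point $(r,x)\in[a,b]\times P$. Then $x\in K_r$, so $\pi(r,x)=x$ and $\Phi(r,x)=x$.

If some $w_y(r,x)$ were positive, $x$ would be a convex combination of the points $y$ with $w_y(r,x)>0$. By (G1), $x$ would lie in $G(y)$ for one of them, which forces $w_y(r,x)=0$. Hence all the weights vanish, and $(r,x)\in\Sigma_F$.

By (2), $\sigma(r,x)\neq0$. Moreover $r=\theta(r+\sigma(r,x))$. If $\sigma(r,x)>0$, this gives $r=b$, where $\sigma=-1$. If $\sigma(r,x)<0$, it gives $r=a$, where $\sigma>0$. Both cases are impossible. ∎

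**Corollary 3.1** Assume (W), let $T$ be admissible and let $S=\emptyset$. Then there is an exceptional branch $\Gamma$. If $X$ has the Kadec–Klee property, then $\Gamma$ is norm connected and each $\Gamma\cap K_b$ is norm compact.

*Proof.* Take $C$ from Theorem 3.1. By Theorem 2.1, every $(r,x)\in C$ satisfies $\rho(x)=r$, and $x\in E$ if $r>r_0$. So the projection $\Gamma$ of $C$ on $X$ is an exceptional branch.

A sequence in $\Gamma\cap K_b$ has a subsequence with $x_n\rightharpoonup x$ and $\rho(x_n)\to r$. Since $C$ is closed, $(r,x)\in C$, whence $\rho(x)=r$. The Kadec–Klee property gives $x_n\to x$, so $\Gamma\cap K_b$ is norm compact. The continuous bijection $x\mapsto(\rho(x),x)$ from this compact set onto $C\cap Z_b$ is a homeomorphism. Since $b$ is arbitrary, the projection $C\to\Gamma$ is continuous into the norm topology. Therefore $\Gamma$ is norm connected. ∎

The hypotheses of Theorem 2.1 alone do not yield a branch.

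**Example 3.1** Let $K=X$ be the Euclidean plane and $\hat x=0$. For $r>0$ put $x_r=(r,0)$ if $r$ is rational and $x_r=(-r,0)$ otherwise. Let $T(x_r)=-x_r$, $T(0)=(1,0)$, and $T(x)=x$ elsewhere. Then $x_r$ solves VIP on $K_r$ and $S=\emptyset$, but $E=\{x_r:r>0\}$ is totally disconnected.

Much more can be said when $T$ is *quasimonotone*, that is, when for all $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$,

$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0.$$

In Ref. 3 the premise is printed with a nonstrict inequality, which defines a smaller class. Let

$$\delta_X(\varepsilon)=\inf\{1-\|u+v\|/2:\ \|u\|,\|v\|\le1,\ \|u-v\|\ge\varepsilon\}$$

be the modulus of convexity. The next comparison is modelled on the usual estimate for Tikhonov regularization; see Ref. 17.

**Lemma 3.1** Let $T$ be quasimonotone, and let $x,y\in E$ with $r=\rho(x)<s=\rho(y)$. If $(x^*,\mu,j)$ is associated with $x$, then

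$$\langle j,y-\hat x\rangle\ge r\qquad\text{and}\qquad\delta_X\big(\|x-y\|/s\big)\le1-r/s. \tag{3}$$

In a Hilbert space, $\|x-y\|^2\le s^2-r^2$.

*Proof.* By (1) at $y$, some $y^*\in T(y)$ satisfies $\langle y^*,x-y\rangle>0$. Quasimonotonicity gives $\langle x^*,y-x\rangle\le0$, and then (1) at $x$ gives $\langle j,y-x\rangle\ge0$. This is the first inequality. It implies $\rho((x+y)/2)\ge r$, which yields the second. In a Hilbert space $j=(x-\hat x)/r$, so $\langle x-\hat x,y-\hat x\rangle\ge r^2$. Expanding $\|x-y\|^2$ gives the last assertion. ∎

**Theorem 3.2** Assume (W), and let $X$ be strictly convex and $T$ quasimonotone. Let $r_0<R\le\infty$, and suppose that $E$ meets the sphere $\{\rho=r\}$ for every $r\in(r_0,R)$. Then:

(i) $E$ meets each of these spheres in exactly one point $x_r$, and $K_{r_0}$ consists of one point $x_{r_0}$.

(ii) The curve $r\mapsto x_r$ is weakly continuous on $[r_0,R)$. If $R<\infty$, it has a weak limit $x_R$ at $R$, and $\rho(x_R)=R$.

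(iii) If $X$ has the Kadec–Klee property, then (ii) holds in norm.

*Proof.* By strict convexity, a nonempty convex subset of a sphere is a single point. This applies to $K_{r_0}$. For each $r\in(r_0,R)$ choose $x_r\in E$ with $\rho(x_r)=r$, together with an associated functional $j_r$.

Fix $r\in(r_0,R)$ and any $x\in E$ with $\rho(x)=r$, with associated functional $j$. The weakly compact convex sets

$$V_s=\{y\in K_s:\langle j,y-\hat x\rangle\ge r\},\qquad s>r, \tag{4}$$

decrease as $s\downarrow r$. Their intersection contains $x$ and lies on the sphere $\{\rho=r\}$, so it equals $\{x\}$. Thus each weak neighborhood of $x$ contains $V_s$ for $s$ close to $r$. By (3), $x_s\in V_s$, so $x_s\rightharpoonup x$ as $s\downarrow r$. Since $x$ was arbitrary, this proves both uniqueness and right continuity. At $r_0$, use $K_s$ in place of $V_s$.

Now let $r\in(r_0,R]$ be finite. For $q\in(r_0,r)$ put

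$$V'_q=\{y\in K_r:\ \langle j_p,y-\hat x\rangle\ge p\ \text{ for all }p\in(r_0,q]\}.$$

These sets are weakly compact and convex, they decrease as $q\uparrow r$, and $x_q\in V_q'$ by (3). Their intersection is a nonempty convex subset of $\{\rho=r\}$, hence a single point $z$. It follows that $x_q\rightharpoonup z$. If $r<R$, then $x_r$ lies in every $V'_q$ by (3), so $z=x_r$. This proves (ii). Since $\rho(x_r)=r$, (iii) follows. ∎

No continuity of $T$ is used here. If $\delta_X(\varepsilon)\ge c\varepsilon^q$ with $c>0$, then (3) makes the curve locally Hölder continuous with exponent $1/q$. In Hilbert space with $r_0>0$, the inequality of Lemma 3.1 is the only restriction on the curve.

**Proposition 3.1** Let $X$ be a Hilbert space, $\hat x=0$ and $r_0>0$. Suppose that $\{x_r\}_{r\ge r_0}$ satisfies

$$\|x_r\|=r,\qquad\|x_s-x_r\|^2\le s^2-r^2\qquad(r_0\le r\le s).$$

Then there are a closed half-space $K$ at distance $r_0$ from $0$ and a quasimonotone, norm upper semicontinuous map $T$ on $K$, with nonempty compact convex values, such that $S=\emptyset$ and $E=\{x_r:r>r_0\}$.

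*Proof.* The vectors $j_q=x_q/q$ depend continuously on $q$, and $\langle j_q,x_r\rangle\ge q$ for $q\le r$. Put

$$L_r=\{x:\langle j_q,x\rangle\ge q\ \text{ for all }q\in[r_0,r]\},\qquad K=L_{r_0}.$$

For $x\in K$ let

$$g(x)=\max\{r:x\in L_r\}\le\|x\|,\qquad I(x)=\{q\ge r_0:\ x\in L_q,\ \langle j_q,x\rangle=q\}.$$

By continuity of $j_q$, the maximum is attained, $g(x)\in I(x)$, and $I$ has a closed graph. Since $I$ is also locally bounded, the map

$$T(x)=-\overline{\operatorname{co}}\,\{j_q:q\in I(x)\}$$

is norm upper semicontinuous with nonempty compact convex values.

If $g(y)\ge g(x)$, then $\langle j_q,y-x\rangle\ge0$ for all $q\in I(x)$. Hence $\langle x^*,y-x\rangle\le0$ for all $x^*\in T(x)$. So $\langle x^*,y-x\rangle>0$ implies $g(x)>g(y)$, and therefore $\langle y^*,x-y\rangle\le0$ for all $y^*\in T(y)$. Thus $T$ is quasimonotone.

The point $y=2x_{g(x)}\in K$ satisfies $\langle j_q,y-x\rangle\ge q\ge r_0$ for all $q\in I(x)$, so $x\notin S$. Finally, $-j_r\in T(x_r)$, so $x_r\in E$ for $r>r_0$. By Theorem 3.2 there are no other exceptional points. ∎

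For example, let $x_r$ be the characteristic function of $[0,r^2]$ in $L^2(0,\infty)$. Then $\|x_s-x_r\|^2=s^2-r^2$ for all $r<s$. The exponent $1/2$ therefore cannot be improved, even on a subinterval.

## 4 Applications

We verify admissibility for two classes of maps, and then examine the assumptions on the space.

A map $T$ is *upper sign-continuous* if, for all $x,y$ in its convex domain and $x_t=x+t(y-x)$,

$$\Big(\inf_{x^*\in T(x_t)}\langle x^*,y-x\rangle\ge0\ \ \forall t\in(0,1)\Big)\ \Longrightarrow\ \sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0 .$$

The first class is that of Aussel and Hadjisavvas (Ref. 18).

**(Q)** $T$ is quasimonotone, and each point of $K$ has a convex neighborhood $U$ such that $T$ contains, on $K\cap U$, an upper sign-continuous map with nonempty, w*-compact, convex values.

It includes the maps of Corollary 4.1 in Ref. 3 and those of Proposition 3.1. By Theorem 2.1 of Ref. 18, (Q) implies that VIP is solvable on every nonempty weakly compact convex subset of $K$. The next lemma and the verification of (G1) below follow the arguments of that paper.

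**Lemma 4.1** Assume (Q). Let $D=K$ or $D=K_r^\circ$ with $r>r_0$, and let $x\in\operatorname{cl}D$. Suppose that $\langle y^*,y-x\rangle\ge0$ for all $y\in D$ near $x$ and all $y^*\in T(y)$. Then $x$ solves VIP on $\operatorname{cl}D$.

*Proof.* Choose a convex neighborhood $U$ of $x$ on which the hypothesis holds and on which (Q) provides a map $T_0\subseteq T$. For $y\in D\cap U$ the segment $(x,y]$ lies in $D\cap U$. Upper sign-continuity therefore gives $\max_{x^*\in T_0(x)}\langle x^*,y-x\rangle\ge0$. By the minimax theorem, one $x^*\in T_0(x)$ works for all $y\in D\cap U$. The inequality extends along segments to $D$, and by continuity to $\operatorname{cl}D$. ∎

**Corollary 4.1** Assume (W) and (Q), and let $S=\emptyset$. Then there is an exceptional branch. If $X$ is strictly convex, this branch is the whole set $K_{r_0}\cup E$, and it is a weakly continuous curve $\{x_r\}_{r\ge r_0}$ with $\rho(x_r)=r$. If $X$ has the Kadec–Klee property, the connectedness and continuity assertions hold in norm.

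*Proof.* By Corollary 3.1 and Theorem 3.2, it suffices to prove admissibility. Put

$$G(y)=\{x\in K:\ \langle y^*,y-x\rangle\ge0\ \text{ for all }y^*\in T(y)\}.$$

These sets are weakly closed. This gives (G2) and, with Lemma 4.1, also (G3).

If (G1) fails, there are a convex combination $x=\sum_i\lambda_iy_i$ of points of $K$ and elements $y_i^*\in T(y_i)$ with $\langle y_i^*,x-y_i\rangle>0$ for all $i$. These inequalities persist when $x$ is replaced by any $z\in K$ near $x$. By quasimonotonicity, $\langle z^*,z-y_i\rangle\ge0$ for all $z^*\in T(z)$ and all $i$. Hence $\langle z^*,z-x\rangle\ge0$. Lemma 4.1 with $D=K$ gives $x\in S$, a contradiction. ∎

When $S$ is not assumed to be empty, the curve can be followed until it reaches the norm closure of $S$.

**Theorem 4.1** Assume (W) and (Q), and let $X$ be strictly convex with the Kadec–Klee property. Then there are $R\in[r_0,\infty]$ and a norm continuous curve $x_r\in K$, defined for all finite $r\in[r_0,R]$, such that

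(i) $\rho(x_r)=r$ throughout, and $x_r\in E$ for $r_0<r<R$;

(ii) if $R<\infty$, then $x_R\in\operatorname{cl}S$;

(iii) if $r_0<R<\infty$, then $x_R\in S\cup E$.

*Proof.* Let $K_{r_0}=\{x_{r_0}\}$. If $x_{r_0}\in\operatorname{cl}S$, take $R=r_0$. Otherwise let $R$ be the supremum of the numbers $b$ such that $E\setminus\operatorname{cl}S$ meets $\{\rho=r\}$ for all $r\in(r_0,b)$.

By (W) and the Kadec–Klee property, $K_s$ shrinks in norm to $x_{r_0}$ as $s\downarrow r_0$. So $K_s$ misses $\operatorname{cl}S$ for $s$ close to $r_0$. Since VIP is solvable on $K_s$, Theorem 2.1 shows that $R>r_0$. Theorem 3.2 now gives the curve and (i).

Let $R<\infty$ and $z=x_R$. For $y\in K_R^\circ$ and $\rho(y)<r<R$, inequality (1) gives $x_r^*\in T(x_r)$ with $\langle x_r^*,y-x_r\rangle>0$. Hence $\langle y^*,y-x_r\rangle\ge0$ for all $y^*\in T(y)$. Letting $r\uparrow R$ and using Lemma 4.1, we see that $z$ solves VIP on $K_R$. Theorem 2.1 yields (iii).

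Suppose that some ball $\bar B(z,\varepsilon)$ misses $\operatorname{cl}S$. Then $z\in E$. Let $(z^*,\mu,j)$ be associated with $z$, and define $V_s$ by (4) with $r=R$. These sets shrink weakly to $z$ as $s\downarrow R$, and $R\le\rho\le s$ on $V_s$. By the Kadec–Klee property, $V_s$ lies in the open ball $B(z,\varepsilon)$ for all $s>R$ close to $R$. For such $s$, let $w$ solve VIP on $D=K_s\cap\bar B(z,\varepsilon)$, with $w^*\in T(w)$.

If $w\notin V_s$, then (1) gives $\langle z^*,w-z\rangle>0$, so $\langle w^*,w-z\rangle\ge0$. Thus $z$, like $w$, minimizes $w^*$ on $D$. Since $D$ is a neighborhood of $z$ in $K$, this is also the minimum of $w^*$ on $K$. Then $w\in S$, contrary to the choice of $\varepsilon$.

Hence $w\in V_s\subseteq B(z,\varepsilon)$, and so $w$ solves VIP on $K_s$. By Theorem 2.1, $w\in E\setminus\operatorname{cl}S$ and $\rho(w)=s$. Together with $z\in E\setminus\operatorname{cl}S$, this contradicts the definition of $R$. This proves (ii). ∎

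The second class involves no quasimonotonicity.

**(B)** $T$ has nonempty, w*-compact, convex values and maps bounded sets to bounded sets. Moreover, whenever $x_n\rightharpoonup x$ in $K$, $x_n^*\in T(x_n)$ and $y\in K$ satisfy

$$\liminf_n\langle x_n^*,x-x_n\rangle\ge0,\qquad\liminf_n\langle x_n^*,y-x_n\rangle\ge0,$$

there is $x^*\in T(x)$ with $\langle x^*,y-x\rangle\ge0$.

The last requirement is a sequential variant of a condition of Brézis, Nirenberg and Stampacchia (Ref. 19). It follows directly from Brézis pseudomonotonicity, which asks that the first inequality alone imply $\langle x^*,y-x\rangle\ge\limsup_n\langle x_n^*,y-x_n\rangle$ for some $x^*\in T(x)$.

Condition (B) also holds for the regular completely upper semicontinuous maps with nonempty convex values in Corollary 4.2 of Ref. 3. These map bounded sets to relatively compact sets and have a sequentially weak-to-norm closed graph. Their values are therefore compact, and a subsequence of $(x_n^*)$ converges in norm to a suitable $x^*\in T(x)$.

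**Lemma 4.2** Under (W), every map satisfying (B) is admissible.

*Proof.* Put

$$G(y)=\{x\in K:\ \langle x^*,y-x\rangle\ge0\ \text{ for some }x^*\in T(x)\}.$$

If $x=\sum_i\lambda_iy_i$ is a convex combination and $x^*\in T(x)$, then $\sum_i\lambda_i\langle x^*,y_i-x\rangle=0$. This gives (G1). If $x_n\in G(y)$ converge to $x$ in norm, the corresponding $x_n^*$ are bounded, so $\langle x_n^*,x-x_n\rangle\to0$. By (B), $x\in G(y)$. This gives (G2).

Let $r$ and $x$ be as in (G3), and fix $y\in K_r^\circ$. Let $c$ bound the norms of the elements of $T(K_{r+1})$, and put

$$A_n=K_{r+1}\cap\bigcap_{i=1}^nG\big(x+\tfrac in(y-x)\big).$$

The point $x$ lies in the weak closure of every $A_n$. So $(x,0)$ lies in the weak closure of $\bigcup_n A_n\times\{1/n\}$, which is a subset of the weakly compact set $K_{r+1}\times[0,1]$. By the Eberlein–Šmulian theorem, there are $n_k\to\infty$ and $z_k\in A_{n_k}$ with $z_k\rightharpoonup x$.

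Every $v\in[x,y]$ is within $\|y-x\|/n_k$ of one of the points defining $A_{n_k}$. Hence

$$\max_{z^*\in T(z_k)}\langle z^*,v-z_k\rangle\ge-c\|y-x\|/n_k\qquad\forall v\in[x,y].$$

By the minimax theorem, one $z_k^*\in T(z_k)$ works for all these $v$. Taking $v=x$ and $v=y$ and applying (B), we get $\max_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0$. This holds for every $y\in K_r^\circ$. A second application of the minimax theorem shows that $x$ solves VIP on $K_r=\operatorname{cl}K_r^\circ$. ∎

**Corollary 4.2** Assume (W) and (B), and let $S=\emptyset$. Then there is an exceptional branch. It is norm connected if $X$ has the Kadec–Klee property.

*Proof.* Combine Lemma 4.2 with Corollary 3.1. ∎

We obtain an existence test of Leray–Schauder type on sets that need not be convex. For continuous pseudocontractive maps, results of this type appear in Ref. 20.

**Corollary 4.3** Assume (W), let $X$ have the Kadec–Klee property, and let $T$ satisfy (Q) or (B). Let $\Omega\supseteq K_{r_0}$ be a bounded open set whose boundary contains no exceptional point. Then $S\ne\emptyset$. If (Q) holds and $X$ is strictly convex, then $S$ meets $\operatorname{cl}\Omega$.

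*Proof.* If $S=\emptyset$, there is a norm connected exceptional branch. It meets $\Omega$ and is unbounded, so it meets $\partial\Omega$. The meeting point is outside $K_{r_0}$ and hence exceptional, a contradiction.

For the second assertion take the curve of Theorem 4.1. If it stays in $\Omega$, then $R<\infty$ and $x_R\in\Omega\cap\operatorname{cl}S$, so $S$ meets $\Omega$. Otherwise $x_r\in\partial\Omega$ for some $r>r_0$. Since $x_r\notin E$, we must have $r=R$ and $x_R\in S$. ∎

It remains to show that the conditions on the space are necessary. From now on $\hat x=0$. Both main counterexamples use the following construction.

Let $f\in X^*$ and $u\in X$ satisfy $\|f\|=\|u\|=f(u)=1$. Let $D\subseteq\ker f$ be a bounded closed convex set containing $0$, and put

$$K=\{tu+v:\ t\ge1,\ v\in D\}.$$

Then $r_0=1$. Writing $t=f(x)$, consider

$$\varphi(x)=e^{-t}+\sum_i\big(\alpha_i(t)\psi_i(x)-\beta_i(t)\big)^2. \tag{5}$$

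Here $\psi_i\in X^*$, $\psi_i(u)=0$ and $|\psi_i|\le1$ on $D$, while $\alpha_i,\beta_i\in C^2(\mathbb R)$ and $|\beta_i|\le|\alpha_i|$. The sum and its first two derivatives are assumed to converge uniformly on bounded sets.

**Lemma 4.3** Suppose that at each $t\ge1$ the functions $\alpha_i,\beta_i$ and their first two derivatives are at most $e^{-t/2}/8$ in absolute value, and that they all vanish except for at most two indices $i$. Then $\varphi$ is convex on $K$, and

$$-1\le\langle\varphi'(x),u\rangle<0\qquad\forall x\in K.$$

For $T=\varphi'$ we have $S=\emptyset$, and every $x\in E$ minimizes $\varphi$ on $K_{\|x\|}$.

*Proof.* Put $\eta=e^{-t/2}/8$ and $h(t,s)=\alpha_i(t)s-\beta_i(t)$ for $|s|\le1$. Then $|h|\le2|\alpha_i|\le2\eta$ and $|h_t|,|h_{tt}|\le2\eta$. In the direction $(\tau,\xi)$, the first derivative of $h$ is $\ell=h_t\tau+\alpha_i\xi$, so $|\alpha_i\xi|\le|\ell|+2\eta|\tau|$. The second derivative of $h^2$ in this direction is

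$$2\ell^2+2hh_{tt}\tau^2+4h\alpha_i'\tau\xi\ \ge\ 2\ell^2-8\eta^2\tau^2-8\eta|\tau|\big(|\ell|+2\eta|\tau|\big)\ \ge\ -32\eta^2\tau^2.$$

At most two terms contribute and $64\eta^2=e^{-t}$, so $\varphi$ is convex on $K$. Also $|(h^2)_t|\le8\eta^2=e^{-t}/8$. Hence $\langle\varphi'(x),u\rangle$ lies between $-\frac54e^{-t}$ and $-\frac34e^{-t}$. Since $K+u\subseteq K$, this implies $S=\emptyset$. The last assertion follows from (1) and convexity. ∎

**Theorem 4.2** Let $X$ be a Banach space and $\hat x=0$. Let $\mathcal P$ be the class of all problems $(K,T)$ in $X$ that satisfy (Q) and have no solution.

(i) Every problem in $\mathcal P$ has an exceptional branch if and only if $X$ is reflexive.

(ii) Every problem in $\mathcal P$ has a norm connected exceptional branch if and only if $X$ is reflexive and has the Kadec–Klee property.

(iii) Every problem in $\mathcal P$ has an EFE that is weakly continuous in $r$ if and only if $X$ is reflexive and strictly convex.

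(iv) Every problem in $\mathcal P$ has an EFE that is norm continuous in $r$ if and only if $X$ is reflexive, is strictly convex and has the Kadec–Klee property.

The equivalences remain true if $\mathcal P$ is restricted to derivatives of $C^2$ functions that are convex on $K$.

*Proof.* Sufficiency follows from Corollary 4.1. For necessity we give three examples. In each of them $T$ is the derivative of a $C^2$ function that is convex on $K$. Such a map is continuous and monotone on $K$, so it satisfies (Q).

**Case 1: $X$ is not reflexive.** By James' theorem (Ref. 15), some $f\in X^*$ does not attain its norm on the unit ball. Take $K=X$ and $T\equiv f$. Then $S=\emptyset$. Also $E=\emptyset$, since $-f\in\mathbb R_{++}J(x)$ would imply that $f$ attains its norm. So there is neither a branch nor an EFE.

**Case 2: $X$ is not strictly convex.** There are $u$ and $v\neq0$ with $\|u+sv\|=1$ for $|s|\le1$. Choose $f$ with $\|f\|=f(u)=1$; then $f(v)=0$. Let $D=[-v,v]$, so that $\|tu+sv\|=t$ on $K$. In (5) take a single term, with $\psi(u)=0$, $\psi(v)=1$ and

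$$\alpha(t)=\varepsilon e^{-t}\sin^6(\pi t),\qquad\beta(t)=\alpha(t)g(t),\qquad g(t)=\sin\frac1{\sin\pi t},$$

where $g=0$ at the integers. The function $z^6\sin(1/z)$, extended by $0$, is of class $C^2$. Hence Lemma 4.3 applies for small $\varepsilon>0$.

If $tu+sv\in E$ and $t$ is not an integer, comparison with $tu+g(t)v\in K_t$ gives $s=g(t)$. Suppose that $x_r=t(r)u+s(r)v$ is a weakly continuous EFE. Then $t(r)$ and $s(r)$ are continuous and $t(r)\to\infty$. Fix $r_1$ such that $x_r\in E$ for all $r\ge r_1$, and an integer $n>t(r_1)$. Let $r_2$ be the first $r>r_1$ with $t(r)=n$. In every left neighborhood of $r_2$, the function $t(r)$ takes all values in some interval $(n-\delta,n)$. So $s(r)$ takes both values $1$ and $-1$ there, contradicting continuity at $r_2$.

**Case 3: $X$ lacks the Kadec–Klee property.** There are $u_n\rightharpoonup u$ with $\|u_n\|\to\|u\|=1$ and $\inf_n\|u_n-u\|>0$. Choose $f$ with $\|f\|=f(u)=1$, and put

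$$v_n=u_n-f(u_n)u,\qquad\varepsilon_n=\|u+v_n\|-1.$$

Then $v_n\in\ker f$, $v_n\rightharpoonup0$, $\liminf_n\|v_n\|>0$ and $0\le\varepsilon_n\to0$.

By the Bessaga–Pełczyński selection principle (Ref. 15), a weakly null sequence that is bounded away from $0$ has a basic subsequence. We may therefore assume that $(v_n)$ is basic and bounded away from $0$. Its coordinate functionals are then uniformly bounded and tend to $0$ pointwise on its closed span. Extend them by the Hahn–Banach theorem and compose with $x\mapsto x-f(x)u$. This gives a bounded biorthogonal sequence $v_n^*\in X^*$ with $v_n^*(u)=0$. Let $D=\overline{\operatorname{co}}\,\{0,v_1,v_2,\dots\}$. Then $v_n^*(x)\to0$ for every $x\in K$.

For $m\ge1$ and $k\ge0$ put $t_{m,k}=m+1-2^{-k}$. For $k\ge1$ choose $\alpha_{m,k}\in C^2(\mathbb R)$ that is positive on $(t_{m,k-1},t_{m,k+1})$ and zero elsewhere. Scale it so that it and its first two derivatives are bounded by $2^{-k}e^{-m-1}/8$. Then

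$$\gamma_{m,k}:=\min_{[t_{m,k},\,t_{m,k+1}]}\big(\alpha_{m,k}^2+\alpha_{m,k+1}^2\big)\in(0,1).$$

For each $m$ choose indices $n(m,0)<n(m,1)<\cdots$ with $\varepsilon_{n(m,k)}<\gamma_{m,k}/4$ for $k\ge1$. In (5) take

$$\beta_{m,k}=\alpha_{m,k},\qquad\psi_{m,k}=v^*_{n(m,k-1)}+v^*_{n(m,k)}\qquad(m,k\ge1).$$

We have $0\le\psi_{m,k}\le1$ on $D$, the series converges as required, and Lemma 4.3 applies.

Let $x\in E$ with $t=f(x)\in[t_{m,k},t_{m,k+1}]$ and $k\ge1$. Put $n=n(m,k)$ and $y=(t-\varepsilon_n)u+v_n$. Since $t\ge3/2$ and $\varepsilon_n<1/4$, we have $y\in K$ and

$$\|y\|\le(t-\varepsilon_n-1)+\|u+v_n\|=t\le\|x\|.$$

At level $t$, only the terms $(m,k)$ and $(m,k+1)$ of (5) can be nonzero, and both vanish at $tu+v_n$. Lemma 4.3 gives

$$\varphi(x)\le\varphi(y)\le\varphi(tu+v_n)+\varepsilon_n<e^{-t}+\gamma_{m,k}/4.$$

By (5) and the definition of $\gamma_{m,k}$, it follows that

$$\max\{\psi_{m,k}(x),\psi_{m,k+1}(x)\}>1/2. \tag{6}$$

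For fixed $m$, the functionals $\psi_{m,k}$ are uniformly bounded and tend to $0$ pointwise on $K$ as $k\to\infty$. So (6) shows that no point of $K$ with $f=m+1$ is a norm limit of exceptional points with $f<m+1$. Also $f=1$ on $K_{r_0}$. Therefore the sets

$$\{x\in K_{r_0}\cup E:\ f(x)<m+1\},\qquad m\ge1,$$

are open and closed in $K_{r_0}\cup E$ for the norm topology. They are bounded and they cover $K_{r_0}\cup E$, so every norm connected subset of $K_{r_0}\cup E$ is bounded. There is thus neither a norm connected branch nor a norm continuous EFE. ∎

The spaces in (iv) are the E-spaces of Fan and Glicksberg (Ref. 21). They include all uniformly convex Banach spaces, in particular $L^p$ for $1<p<\infty$.

## References

1. Smith, T. E., *A solution condition for complementarity problems: with an application to spatial price equilibrium*, Applied Mathematics and Computation, Vol. 15, pp. 61–69, 1984.

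2. Isac, G., Bulavski, V., and Kalashnikov, V., *Exceptional families, topological degree and complementarity problems*, Journal of Global Optimization, Vol. 10, pp. 207–225, 1997.

3. Bianchi, M., Hadjisavvas, N., and Schaible, S., *Exceptional families of elements for variational inequalities in Banach spaces*, Journal of Optimization Theory and Applications, Vol. 129, pp. 23–31, 2006.

4. Eaves, B. C., *On the basic theorem of complementarity*, Mathematical Programming, Vol. 1, pp. 68–75, 1971.

5. Carbone, A., and Zabreiko, P. P., *Explicit and implicit complementarity problems in a Hilbert space*, Zeitschrift für Analysis und ihre Anwendungen, Vol. 22, pp. 33–42, 2003.

6. Chiang, Y., *Variational inequalities on weakly compact sets*, Journal of Global Optimization, 2010, doi:10.1007/s10898-009-9449-4.

7. Liu, Z., and He, Y., *Exceptional family of elements for generalized variational inequalities*, Journal of Global Optimization, 2010, doi:10.1007/s10898-009-9500-5.

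8. Liu, X. L., *Exceptional family of elements for generalized variational inequalities*, Journal of Inequalities and Applications, Article 321, 2013.

9. Bianchi, M., Kassay, G., and Pini, R., *Regularization of Brézis pseudomonotone variational inequalities*, Set-Valued and Variational Analysis, Vol. 29, pp. 175–190, 2021.

10. Browder, F. E., *On continuity of fixed points under deformations of continuous mappings*, Summa Brasiliensis Mathematicae, Vol. 4, pp. 183–191, 1960.

11. Kojima, M., *A unification of the existence theorems of the nonlinear complementarity problem*, Mathematical Programming, Vol. 9, pp. 257–277, 1975.

12. Herings, P. J. J., Talman, A. J. J., and Yang, Z., *Variational inequality problems with a continuum of solutions: existence and computation*, SIAM Journal on Control and Optimization, Vol. 39, pp. 1852–1873, 2001.

13. Talman, A. J. J., and Yamamoto, Y., *Continuum of zero points of a mapping on a compact, convex set*, Discussion Paper, University of Tsukuba, 2001.

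14. Leray, J., and Schauder, J., *Topologie et équations fonctionnelles*, Annales Scientifiques de l'École Normale Supérieure, Vol. 51, pp. 45–78, 1934.

15. Megginson, R. E., *An Introduction to Banach Space Theory*, Springer, New York, 1998.

16. Solan, E., and Solan, O. N., *Browder's theorem through Brouwer's fixed point theorem*, arXiv:2107.02428, 2021.

17. Tam, N. N., Yao, J. C., and Yen, N. D., *Solution methods for pseudomonotone variational inequalities*, Journal of Optimization Theory and Applications, Vol. 138, pp. 253–273, 2008.

18. Aussel, D., and Hadjisavvas, N., *On quasimonotone variational inequalities*, Journal of Optimization Theory and Applications, Vol. 121, pp. 445–450, 2004.

19. Brézis, H., Nirenberg, L., and Stampacchia, G., *A remark on Ky Fan's minimax principle*, Bollettino dell'Unione Matematica Italiana, Vol. 6, pp. 293–300, 1972.

20. Kirk, W. A., and Schöneberg, R., *Some results on pseudo-contractive mappings*, Pacific Journal of Mathematics, Vol. 71, pp. 89–100, 1977.

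21. Fan, K., and Glicksberg, I., *Some geometric properties of the spheres in a normed linear space*, Duke Mathematical Journal, Vol. 25, pp. 553–568, 1958.
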